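\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\begin{frontmatter}

\title{A Computational Phase Transition for Probability Flow Residual Minimization in High-Dimensional Fokker-Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bounds for neural Fokker-Planck (FP) solvers show that a small residual gives an accurate density. They leave open whether a network of moderate size can make the residual small in high dimensions. We study this question for smooth sparse perturbations of the Ornstein-Uhlenbeck process in $\R^d$ and find two regimes. Below an explicit coupling strength, which does not depend on $d$, a network with $\poly(d/\varepsilon)$ parameters has probability flow residual loss and Kullback-Leibler (KL) error at most $\varepsilon$. At a larger coupling strength, again independent of $d$, there are equations for which every network of size $e^{cd}$ has loss at least $cd$. For these equations every density that can be evaluated at cost $e^{cd}$ has KL error at least $cd$, although the dynamics are contractive and easy to simulate. The lower bounds assume that exponentially hard local one-way functions exist. We also prove the converse for densities, so this form of the curse of dimensionality is equivalent to the existence of such functions.
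\end{abstract}

\end{frontmatter}

\section{Introduction}

The law of a stochastic differential equation (SDE) evolves by the Fokker-Planck (FP) equation. Monte Carlo simulation samples this law at a cost polynomial in the dimension $d$. Likelihoods, entropies and probability currents require the density or its score, and grid-based methods for these cost exponentially much in $d$. A large literature aims to remove this curse of dimensionality (CoD).

One approach represents the density by a normalizing flow \cite{TWL,FZZ} or a tensor network \cite{TY}. Another learns the velocity of the probability flow \cite{MRO,Song} by minimizing a score matching or self-consistency loss \cite{Shen,BVE,LHS}. The adaptive probability flow residual minimization (A-PFRM) method of Wu and Liao \cite{WL} is of the second kind. They bound the Kullback-Leibler (KL) error by the residual weighted with the model density, and report accurate solutions in up to one hundred dimensions. Such bounds avoid the CoD only if a small network with a small loss exists. For backward Kolmogorov equations, networks of polynomial size are obtained by averaging simulated paths \cite{JSW}. That argument gives additive accuracy, which says nothing about an exponentially small density. Moreover, the residual involves the score of the density that the network itself generates.

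On the negative side, it is classical that generating a discrete distribution can be easier than evaluating it \cite{BCGL,Kearns}. Cryptographic assumptions give lower bounds for adversarial training \cite{CLLM}, for learning scores from samples \cite{MJSong}, for posterior sampling \cite{Gupta} and for autoregressive generation \cite{Arnon}. Exponential sample bounds for learning scores are proved in \cite{Baliga}. The closest work is \cite{Gupta}, which encodes a one-way function in a continuous mixture. In both \cite{MJSong} and \cite{Gupta} the scores do have small networks, and the difficulty lies in learning or conditioning. Here the equation is fully known, and we ask whether a small representation of its solution exists at all.

We prove three results for one class of equations, with identity diffusion, Gaussian initial data and a smooth sparse autonomous drift. First, if the coupling is weak or the time is short, networks of polynomial size make the A-PFRM loss and both KL errors arbitrarily small (Theorem~\ref{thm:upper}). Second, at a larger constant coupling, exponential size is needed even to reduce the loss to a small fixed fraction of its trivial bound (Theorem~\ref{thm:lower}). The same obstruction holds for every model with a computable density, whatever its architecture and training. The hard equations are uniformly elliptic and satisfy the logarithmic Sobolev inequality (LSI) assumed in \cite{WL}, with constants independent of $d$. Third, the cryptographic assumption behind the lower bound is also necessary: if it fails, every equation in the class has an approximate density of size $e^{o(d)}$ and KL error $o(d)$ (Theorem~\ref{thm:converse}).

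Section~\ref{sec:setup} defines the equations and the measure of size. Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:converse} prove the three theorems, and Section~\ref{sec:end} lists what remains open.

\section{Problem setup}\label{sec:setup}

Let $\gamma$ denote the standard Gaussian density. For $t\in[0,T]$ we consider
\begin{equation}\label{eq:sde}
dX_t=\bm f(X_t)\,dt+\sqrt2\,dW_t,\qquad \bm f(x)=-x+\bm b(x),\qquad X_0\sim\gamma ,
\end{equation}
whose density solves $\partial_tp_t=-\nabla\cdot(p_t\bm f)+\nabla\cdot\nabla p_t$. We write $\bm b\in\mathcal B_d(\Delta,\beta)$ if $\bm b\in C^8(\R^d;\R^d)$ has the following two properties.
\begin{itemize}
\item Each $b_i$ depends only on the coordinates in a set $J_i\ni i$ with $|J_i|\le\Delta$, and each index lies in at most $\Delta$ of these sets.
\item $(1+|x_i|)\,|\partial^\alpha b_i(x)|\le\beta$ for all $i$, $x$ and $|\alpha|\le8$.
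\end{itemize}
We call $\beta$ the coupling strength. Constants $C,c>0$ and polynomials $\poly(\cdot)$ may depend on $\Delta,\beta,T$, but not on $d$ or $\bm b$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. Since $b_i$ has at most $\Delta$ arguments, a table of size $\poly(r/\delta)$ gives it and its first two derivatives to accuracy $\delta$ on $[-r,r]^d$. In particular, \eqref{eq:sde} can be simulated at polynomial cost.

\subsection{Probability flow residual}

Put $h(x,t)=\log(p_t(x)/\gamma(x))$. The probability flow velocity is
\[
\bm v=\bm f-\nabla\log p_t=\bm b-\nabla h .
\]
A field $\bm u(x,t)$ is \emph{admissible} if it is $C^3$ and its spatial derivatives of orders one to three are bounded, by any constant. Let $\hat p_t$ be the image of $\gamma$ under the flow of $\bm u$. The residual and the adaptive loss of \cite{WL} are
\begin{equation}\label{eq:loss}
\mathcal R=\bm u-\bm f+\nabla\log\hat p_t,\qquad \mathcal L(t;\bm u)=\E_{\hat p_t}|\mathcal R(\cdot,t)|^2 .
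\end{equation}

We also use the affinity $\Aff(p,q)=\int\sqrt{pq}$. The total variation distance is at least $1-\Aff(p,q)$. By Jensen's inequality, every probability measure $\nu$ satisfies
\begin{equation}\label{eq:jensen}
-2\log\Aff(p,q)\le \KL(\nu\|p)+\KL(\nu\|q).
\end{equation}
Taking $\nu=p$ or $\nu=q$ shows that a small affinity makes both KL divergences large.

\subsection{Model size and hardness assumption}

Size is measured by Boolean circuits, counting gates and wires. Let $\Omega=[-d,d]^d$.
\begin{itemize}
\item A probability density $q$, positive on $\Omega$, has \emph{size at most $S$} if a circuit of size $S$, reading the leading binary digits of any $x\in\Omega$, returns $\log q(x)+c_q$ with error at most $1$. The constant $c_q$ is arbitrary, so unnormalized models are included. The same definition applies on $\{0,1\}^m$.
\item A field $\bm u$ has \emph{size at most $S$} if it is $2^S$-Lipschitz on $\Omega\times[0,T]$ and a circuit of size $S$ evaluates it there with Euclidean error at most $1$.
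\end{itemize}
Consider a network with $N$ parameters, of any depth, whose activation is $\tanh$, softplus, SiLU or a power of ReLU. If its weights and its neuron inputs on $\Omega\times[0,T]$ are bounded by $2^N$, rounding shows that it has size $\poly(N,d)$.

A map $w:\{0,1\}^n\to\{0,1\}^m$ is \emph{$k$-local} if $m\le kn$ and every output depends on at most $k$ inputs. It is \emph{$k$-sparse} if, in addition, every input affects at most $k$ outputs. Throughout, $\sigma$ is uniform on $\{0,1\}^n$.

\begin{assumption}[Exponentially hard local one-way functions]\label{asm}
There are $k$ and $a>0$ such that, for infinitely many $n$, some $k$-local map $G$ on $\{0,1\}^n$ has the following property. Every circuit of size at most $e^{an}$, given $G(\sigma)$, returns a preimage of $G(\sigma)$ with probability at most $e^{-an}$.
\end{assumption}

The standard candidate is Goldreich's function \cite{Goldreich}, and exponential hardness of local functions is studied in \cite{Applebaum}. We require no regularity, stretch or pseudorandomness of $G$.

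\subsection{Basic estimates}

\begin{lemma}[Regularity and entropy identity]\label{lem:reg}
Let $\bm b\in\mathcal B_d(\Delta,\beta)$ and $t\le T$.
\begin{itemize}
\item[(a)] $\|\nabla h\|_\infty\le C$. A derivative of $\bm v$ of order at most three, with $j$ differentiations in time, is bounded by $\poly(d)(1+|x|)^j$.
\item[(b)] $p_t$ satisfies an LSI with a constant independent of $d$. In particular, $p_t(\phi\ge\E_{p_t}\phi+s)\le e^{-cs^2/\Lambda^2}$ for every $\Lambda$-Lipschitz $\phi$ and $s>0$.
\item[(c)] For admissible $\bm u$, put $\bm e=\bm u-\bm v$ and $g=\log(\hat p_t/p_t)$. Then $\mathcal R=\bm e+\nabla g$, and
\begin{align}
(\partial_t+\bm u\cdot\nabla)g&=(x-\nabla h)\cdot\bm e-\nabla\cdot\bm e,\label{eq:transport}\\
\int_0^t\mathcal L(s;\bm u)\,ds&=2\KL(\hat p_t\|p_t)+\int_0^t\E_{\hat p_s}\big(|\bm e|^2+|\nabla g|^2\big)\,ds.\label{eq:identity}
\end{align}
\end{itemize}
\end{lemma}

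\begin{proof}
Put $\kappa=\beta\Delta^2$ and $V=x\cdot\bm b-\nabla\cdot\bm b$. The derivatives of order $j\le7$ of the summand $x_ib_i-\partial_ib_i$ are bounded by $(j+2)\beta$. By sparsity, $\nabla\bm b$ has norm at most $\kappa$ on $\ell^1$, $\ell^2$ and $\ell^\infty$, and
\begin{equation}\label{eq:V}
|V|\le2\beta d,\quad \|\nabla V\|_\infty\le3\kappa,\quad |\nabla^2V[z,z]|\le4\kappa|z|^2,\quad \|\nabla^2\bm b[z,z]\|_1\le\kappa|z|^2 .
\end{equation}
The FP equation is equivalent to
\begin{equation}\label{eq:hjb}
\partial_th=\nabla\cdot\nabla h+|\nabla h|^2-(x+\bm b)\cdot\nabla h+V,\qquad h(\cdot,0)=0 .
\end{equation}
The Feynman-Kac formula for $e^h$ gives
\begin{equation}\label{eq:fk}
e^{h(x,t)}=\E\exp\int_0^tV(Y_s)\,ds,\qquad dY_s=-(Y_s+\bm b(Y_s))\,ds+\sqrt2\,dB_s,\quad Y_0=x .
\end{equation}
The noise is additive, so Gronwall's inequality bounds the $x$-derivatives of $Y_s$ deterministically. The exponent in \eqref{eq:fk} therefore has first partial derivatives bounded by $C$, and derivatives up to order seven bounded by $\poly(d)$. Derivatives of $h$ are polynomials in the moments of these derivatives under the tilted measure, so they obey bounds of the same form. Time derivatives follow from \eqref{eq:hjb}. This proves (a).

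By Gronwall's inequality, $X_t$ is a $C$-Lipschitz function of $(X_0,W)$ in the Euclidean and Cameron-Martin norms. Hence (b) follows from the Gaussian LSI \cite{Gross}.

Subtracting the continuity equations for $\log\hat p_t$ and $\log p_t$ gives \eqref{eq:transport}. It follows that $\nabla g$ is $C^1$ in $x$ and grows at most linearly. The density $\hat p_t$ has Gaussian tails. Since $x-\nabla h=\nabla g-\nabla\log\hat p_t$, integration by parts gives $\frac{d}{dt}\E_{\hat p_t}g=\E_{\hat p_t}[\bm e\cdot\nabla g]$, as in \cite{BVE,WL}. Expanding $|\bm e+\nabla g|^2$ yields \eqref{eq:identity}.
\end{proof}

\section{Polynomial-size probability flows at weak coupling}\label{sec:upper}

In this section we assume
\begin{equation}\label{eq:weak}
\beta\Delta^2\min\{T,1\}\le\tfrac1{100}.
\end{equation}
The weights in \eqref{eq:fk} may vary by a factor $e^{cd}$, so direct averaging is not efficient. Under \eqref{eq:weak}, however, the path integral is log-concave, a structure that goes back to \cite{BL}.

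\subsection{Evaluation of the log-density}

\begin{lemma}[Convexity on path space]\label{lem:eval}
Under \eqref{eq:weak}, $\|\nabla^2h\|_{\rm op}\le1$. For $r\ge1$ and $\delta\in(0,1)$, a circuit of size $\poly(d,r,1/\delta)$ evaluates $h$ on $[-r,r]^d\times[0,T]$ with error at most $\delta$.
\end{lemma}

\begin{proof}
Let $\tau=t/N\le1$. With independent standard Gaussian vectors $\xi_k$, define $Y_0=x$ and
\[
Y_{k+1}=Y_k-\tau(Y_k+\bm b(Y_k))+\sqrt{2\tau}\,\xi_k,\qquad \Psi(x,\xi)=\tau\sum_{k<N}V(Y_k),\qquad h^N=\log\E_\xi e^{\Psi}.
\]
Couple this scheme with \eqref{eq:fk}. If $B$ moves by at most $\tau^{1/4}$ during every step, the two exponents differ by at most $\poly(d,r)\tau^{1/4}$. The complementary event has probability at most $4Nd\exp(-\tau^{-1/2}/(2d))$, and both exponents are bounded in absolute value by $2\beta dT$. Thus $|h^N-h|\le\delta/4$ once $N\ge\poly(d,r,1/\delta)$.

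The Jacobian of one step has norm at most $\lambda=1-\tau+\tau\kappa$ on $\ell^1$ and $\ell^2$. Put $\Theta=\tau\sum_{k<N}\lambda^k$. Treating $T\le1$ and $T\ge1$ separately, \eqref{eq:weak} gives $\lambda^k\le2$ and $\Theta\le2\min\{T,1\}$, so $\kappa\Theta\le1/50$. Let primes denote derivatives along a unit vector $(z,\zeta)$ in the variables $(x,\xi)$. Young's convolution inequality gives
\[
\tau\sum_k|Y_k'|^2\le\big(\sqrt{2\Theta}\,|z|+\sqrt2\,\Theta|\zeta|\big)^2\le6\Theta .
\]
The second derivative obeys the linearized recursion with source $-\tau\nabla^2\bm b[Y_k',Y_k']$. Hence $\tau\sum_k\|Y_k''\|_1\le\kappa\Theta\cdot6\Theta$. By \eqref{eq:V},
\begin{equation}\label{eq:hess}
|\Psi''|\le(4+3\kappa\Theta)\,6\kappa\Theta\le\tfrac12 .
\end{equation}
For $s\in[0,1]$, the potential of $\pi_s\propto e^{s\Psi(x,\xi)}\gamma(\xi)$ therefore has Hessian between $\frac12I$ and $\frac32I$. In particular, $\pi_1$ has Poincar\'e constant at most $2$ \cite{BL}. By \eqref{eq:hess}, the matrix
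\[
\nabla^2h^N=\E_{\pi_1}\nabla_x^2\Psi+\mathrm{Cov}_{\pi_1}(\nabla_x\Psi)
\]
has norm at most $\frac12+2\cdot\frac14=1$. This bound passes to the pointwise limit $h$.

To evaluate $h^N$, use $h^N=\int_0^1\E_{\pi_s}\Psi\,ds$. The integrand has derivative $\mathrm{Var}_{\pi_s}\Psi\le Cd^2$, so polynomially many quadrature nodes suffice. At each node we run the unadjusted Langevin algorithm with step $\iota\le1$, started at the origin. By \cite[Theorem 1]{DK}, its law $\nu_K$ after $K$ steps satisfies
\[
W_2(\nu_K,\pi_s)\le(1-\iota/2)^KW_2(\nu_0,\pi_s)+5\sqrt{\iota Nd}.
\]
Since $\Psi$ and $\nabla_\xi\Psi$ are polynomially bounded, polynomially many runs of polynomial length give $h^N$ within $\delta/4$ with probability $0.9$.

Each Langevin step is a $(1-\iota/2)$-contraction, so errors of size $\delta'$ per step accumulate to at most $2\delta'/\iota$. We may therefore truncate the Gaussian variables, round all numbers and read $\bm b$ from tables, at inverse polynomial precision. This gives a randomized circuit that succeeds with probability $2/3$ on each input string. The median of polynomially many copies is correct on all input strings for some fixed choice of the random bits \cite{Adleman}.
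\end{proof}

\subsection{Network construction and error bound}

The residual depends on second derivatives of $\bm u$, so the circuit must be turned into a network that is accurate in $C^2$. We use local Taylor polynomials on shifted grids, a device familiar from network approximation theory \cite{Yarotsky}.

\begin{theorem}[No CoD at weak coupling]\label{thm:upper}
Assume \eqref{eq:weak}. For every $d$, $\bm b\in\mathcal B_d(\Delta,\beta)$ and $\varepsilon\in(0,1)$ there is a network $\bm u$ with activation $\max\{s,0\}^4$ and $\poly(d/\varepsilon)$ parameters such that
\[
\mathcal L(t;\bm u)+\KL(\hat p_t\|p_t)+\KL(p_t\|\hat p_t)\le\varepsilon\qquad\text{for all }t\in[0,T].
\]
The field $\bm u$ is admissible, is $(\beta\Delta^2+2)$-Lipschitz in $x$, and has size $\poly(d/\varepsilon)$.
\end{theorem}

\begin{proof}
With this activation, products are represented exactly by a bounded number of neurons. A $C^3$ piecewise quartic function of one variable, which we call a spline, needs one further neuron per knot. Boolean gates are polynomials that preserve $[0,1]$.

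\emph{Step 1: local polynomials.} Fix $r\ge1$ and a mesh $\eta>0$. Put $Q=[-r-1,r+1]^d\times[0,T]$, $z=(x,t)$ and $D=d+2$. For $0\le l<D$, consider the grid of mesh $\eta$ shifted by $l\eta/D$ in every coordinate. The base point of a cell meeting $Q$ is the point of $Q$ nearest to its lower corner. By Lemma~\ref{lem:eval}, Lemma~\ref{lem:reg}(a) and finite differences, a circuit of size $\poly(d,r,1/\eta)$ returns the second-order Taylor coefficients of $\bm v$ at any base point within $\eta^3$. Let $P_l$ be the resulting piecewise polynomial on grid $l$. Within each cell,
\[
|\partial^\alpha(P_l-\bm v)|\le\poly(d,r)\,\eta^{3-|\alpha|}\quad\text{on }Q,\qquad|\alpha|\le2 .
\]

\emph{Step 2: gluing.} Let $\theta:\R\to[0,1]$ be a $1$-periodic spline with $|\theta^{(j)}|\le CD^j$. Choose it to vanish within distance $1/(4D)$ of the integers and to equal $1$ at distance at least $1/(2D)$. Put
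\[
\theta_l(z)=\prod_{i=1}^{d+1}\theta(z_i/\eta-l/D),\qquad\phi_l=\theta_l\prod_{k<l}(1-\theta_k),\qquad\tilde{\bm u}=\sum_l\phi_lP_l .
\]
For each coordinate, the corresponding factor differs from $1$ for at most one $l$. Hence some $\theta_l(z)$ equals $1$, and $\sum_l\phi_l=1$.

On the support of $\theta_l$, the coordinates of the base point and their digits agree with splines of single coordinates. These splines change value only in the gaps where $\theta$ vanishes. Feeding them into the circuit represents $\tilde{\bm u}$ exactly on $Q$. The number of parameters, the weights and the neuron inputs are bounded by $\poly(d,r,1/\eta)$.

Derivatives of $\phi_l$ of order $j$ are at most $\poly(d)\eta^{-j}$. Hence $\tilde{\bm u}-\bm v=\sum_l\phi_l(P_l-\bm v)$ has $C^2(Q)$ norm at most $\delta:=\poly(d,r)\eta$, and we take $\delta\le1$. Let $\omega$ be a spline with $0\le\omega'\le1$ that is the identity on $[-r,r]$ and is constant on each side outside $[-r-1,r+1]$. Define
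\[
\bm u(x,t)=\tilde{\bm u}(\omega(x_1),\dots,\omega(x_d),t).
\]
This field is admissible and has coordinates bounded by $C$. By Lemma~\ref{lem:eval} it is $(\kappa+2)$-Lipschitz in $x$.

\emph{Step 3: the residual.} The error $\bm e$ and its first two spatial derivatives are at most $\delta$ on $[-r,r]^d$ and at most $\poly(d)$ everywhere. A characteristic of $\bm u$ moves each coordinate by at most $C$. The flow and its inverse are $e^{(\kappa+2)T}$-Lipschitz. Integrating \eqref{eq:transport} along characteristics and differentiating gives
\[
|\bm e|+|g|+|\nabla g|\le\poly(d)(1+|x|)\big(\delta+\mathbf 1\{\|x\|_\infty>r-C\}\big).
\]
Under both $p_t$ and $\hat p_t$, each coordinate is within $C$ of a standard Gaussian variable. The three quantities in the theorem are $\E_{\hat p_t}|\bm e+\nabla g|^2$, $\E_{\hat p_t}g$ and $-\E_{p_t}g$. Their sum is at most $\varepsilon$ for $r=Cd/\varepsilon$ and a suitable $\eta=1/\poly(d/\varepsilon)$.
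\end{proof}

Because the Lipschitz constant does not depend on $d$, Euler integration of this flow produces samples and evaluates $\log\hat p_t$ at polynomial cost.

\section{Exponential lower bound at strong coupling}\label{sec:lower}

We first construct a discrete law that has no small model, and then realize a blurred copy of it as a solution of \eqref{eq:sde}. With coefficients independent of $d$, the noise corrupts a fixed fraction of the bits, and a fixed fraction of the information in the seed survives. The hardness must be strong enough to tolerate both effects. Finally, we show that a small loss would produce a small density model.

\subsection{Output laws of sparse maps}

For a $k$-sparse map $w$, let $P$ be the law of $w(\sigma)$. We call $P$ \emph{$\eta$-tractable} if some $q$ of size at most $e^{\eta n}$ has $\KL(P\|q)\le\eta n$. The next lemma uses the blowing-up method of \cite{AGK}.

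\begin{lemma}[Concentration and amplification]\label{lem:amp}
For all $k$ and $\eta>0$ there is $\delta\in(0,\eta)$ such that, for large $n$, every $k$-sparse map satisfies the following.
\begin{itemize}
\item[(a)] For some $H_*\in[0,n\log2]$, the set $\mathcal T=\{z:H_*\le-\log P(z)\le H_*+\eta n\}$ has $P(\mathcal T)\ge1-e^{-\delta n}$.
\item[(b)] If some $q$ of size at most $e^{\delta n}$ has $\Aff(P,q)\ge e^{-\delta n}$, then $P$ is $\eta$-tractable.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eta'=\eta/5$. Choose $\rho>0$ so small that Hamming balls of radius $k\rho n$ in $\{0,1\}^{kn}$ have at most $e^{\eta'n}$ points and $\delta':=\rho^2/2\le\eta'$. Put $\delta=\delta'/4$. Write $A^+$ for the $k\rho n$-neighborhood of $A$. We claim that
\begin{equation}\label{eq:blow}
P(A)\ge e^{-\delta'n}\quad\Longrightarrow\quad P(A^+)\ge1-e^{-\delta'n}.
\end{equation}
By McDiarmid's inequality \cite{McD}, the distance from $\sigma$ to $w^{-1}(A)$ deviates from its mean by $s$ in a given direction with probability at most $e^{-2s^2/n}$. Its mean is therefore at most $\rho n/2$, and it exceeds $\rho n$ with probability at most $e^{-\delta'n}$. Sparsity gives \eqref{eq:blow}.

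Let $H_*$ be the least number for which $\{-\log P\le H_*\}$ has mass at least $e^{-\delta'n}$. This set has at most $e^{H_*}$ points, so its neighborhood has at most $e^{H_*+\eta'n}$. The points of the neighborhood with $-\log P>H_*+2\eta'n$ have total mass at most $e^{-\eta'n}$. By \eqref{eq:blow},
\[
\mathcal T'=\{H_*\le-\log P\le H_*+2\eta'n\}\quad\text{satisfies}\quad P(\mathcal T')\ge1-3e^{-\delta'n}.
\]
This proves (a).

For (b), threshold the circuit for $q$. This decides a set $A$ that contains $\{q\ge e^{-H_*-3\eta'n}\}$ and has at most $e^{H_*+3\eta'n+2}$ points. On $\mathcal T'\setminus A$ we have $q\le e^{-\eta'n}P$, so
\[
e^{-\delta n}\le\Aff(P,q)\le\sqrt{P(A)}+\sqrt3\,e^{-\delta'n/2}+e^{-\eta'n/2}.
\]
Thus $P(A)\ge e^{-\delta'n}$ for large $n$. Enumerating a ball decides $A^+$ in size at most $e^{\eta n}$. Let $q^+$ be the equal mixture of the uniform laws on $A^+$ and on $\{0,1\}^m$. The entropy of $P$ is at least $H_*-O(1)$. By \eqref{eq:blow}, $\KL(P\|q^+)\le4\eta'n+O(1)\le\eta n$.
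\end{proof}

The following argument is a version, with a bounded number of blocks, of the passage from one-wayness to KL hardness in \cite{VZ}.

\begin{lemma}[An intractable output law]\label{lem:hard}
Under Assumption~\ref{asm}, there are $k$ and $\eta>0$ such that, for infinitely many $n$, some $k$-sparse map has an output law that is not $\eta$-tractable.
\end{lemma}

\begin{proof}
At most $an/2$ inputs of $G$ affect more than $2k^2/a$ outputs. Replace these inputs by zero inside $G$. An inverter for the new map gives one for $G$, at the loss of a factor at most $2^{an/2}$ in success probability. After halving $a$ and increasing $k$, we may thus assume that $G$ is $k$-sparse and $a<1$.

Split $\sigma$ into $L=\lceil4/a\rceil$ blocks $\sigma^1,\dots,\sigma^L$ of at most $\lceil n/L\rceil$ bits, and put $\eta=a/(4L)$. The maps $w_l(\sigma)=(G(\sigma),\sigma^1,\dots,\sigma^l)$ are $(k+1)$-sparse. Suppose that all their laws $P_l$ are $\eta$-tractable. Exponentiating and normalizing the circuit outputs gives laws $q_l$ with $\KL(P_l\|q_l)\le\eta n+2$.

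Given $z=G(\sigma)$, draw the blocks successively, taking block $l$ from the conditional law of $q_l$ given $z$ and the earlier blocks. Call the resulting law $Q(\cdot|z)$, and let $P(\cdot|z)$ be the true conditional law of $\sigma$. By the chain rule, the conditional KL error at step $l$ is at most $\KL(P_l\|q_l)$. By Jensen's inequality, the procedure finds a preimage with probability
\[
\E\,\frac{Q(\sigma|G(\sigma))}{P(\sigma|G(\sigma))}\ge e^{-L(\eta n+2)}=e^{-an/4-2L}.
\]
Enumerating each block implements it, up to total variation $e^{-n}$, in size $2^{n/L}e^{\eta n}\poly(n)\le e^{an}$. Fixing the random bits contradicts the hardness of $G$ for large $n$.
\end{proof}

\subsection{Realization by a Fokker-Planck equation}

\begin{lemma}[Embedding]\label{lem:embed}
For all $k$, $K\ge1$ and $\eta>0$ there are $T,\beta,r$ with the following property. Let $w:\{0,1\}^n\to\{0,1\}^m$ be $k$-sparse and let $d=n+2m$. Let $\mu$ be the law of $M(w(\sigma))+\xi$, where $\xi\sim\gamma$ is independent of $\sigma$ and
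\[
M(z)=\big(0,\ r\mathbf 1,\ K(2z-\mathbf 1)\big)\in\R^n\times\R^m\times\R^m .
\]
Then some $\bm b\in\mathcal B_d(k+2,\beta)$ has $\KL(p_T\|\mu)\le\eta d$. Moreover, $\bm b$ is $\frac12$-Lipschitz in a Hilbert norm equivalent to $|\cdot|$ with constants independent of $d$.
\end{lemma}

\begin{proof}
Write $x=(x^{\rm s},x^{\rm c},x^{\rm o})$ for the seed, clock and output coordinates. Each clock will open a short window in which an output is written, after which the seed relaxes and is almost forgotten.

Choose $T\ge2$ with $e^{-2(T-2)}\le\eta/2$. Let $F_j$ be the multilinear polynomial with $F_j(2\sigma-\mathbf 1)=2w_j(\sigma)-1$. It has at most $k$ variables and is bounded by $1$ on $[-1,1]^n$. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ on $[-1,1]$. Let $\psi\ge0$ be smooth, supported in $(1,2)$, with integral $1$. For large $R$, define
\begin{align*}
\bm b^{\rm s}&=0,\qquad b_j^{\rm c}=R^2\chi(x_j^{\rm c}/R^3),\\
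b_j^{\rm o}&=Ke^TR\,\psi(x_j^{\rm c}/R)\,F_j\big(\tanh(Rx^{\rm s})\big)\,\chi(x_j^{\rm o}/R^2).
\end{align*}
This field lies in $\mathcal B_d(k+2,\beta)$ for some $\beta=\beta(k,K,T,R)$. The diagonal entries of $\nabla\bm b$ are $O(1/R)$. All other nonzero entries lie in output rows and in seed or clock columns. Weighting the output block by $1/(4(k+2)\beta)$ gives the last assertion for large $R$.

Let $U$ solve \eqref{eq:sde} with $\bm b=0$ and the same $X_0$ and $W$. Put $\sigma_i=\mathbf 1\{X^{\rm s}_{0,i}>0\}$. Let $E_j$ be the event that $|U^{\rm c}_{t,j}|$ and $|U^{\rm o}_{t,j}|$ stay below $R/2$ on $[0,T]$. Its complement has probability $e^{-\Omega(R^2)}$.

On $E_j$ and for large $R$, we have $X^{\rm c}_{t,j}=U^{\rm c}_{t,j}+R^2(1-e^{-t})$. Hence $b_j^{\rm o}(X_t)=0$ for $t\ge3/R$. The difference $X^{\rm o}_{t,j}-U^{\rm o}_{t,j}$ is then bounded independently of $R$, so both cutoffs equal $1$. Substituting $t=s/R$ gives
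\[
X^{\rm o}_{1,j}-U^{\rm o}_{1,j}=Ke^{T-1}\int_0^3e^{s/R}\,\psi\Big(R(1-e^{-s/R})+\frac{U^{\rm c}_{s/R,j}}R\Big)F_j\big(\tanh(RU^{\rm s}_{s/R})\big)\,ds .
\]
As $R\to\infty$, the right side converges boundedly and almost surely to $Ke^{T-1}(2w_j(\sigma)-1)$. Off $E_j$, the drift and $X-U$ are bounded coordinatewise by a power of $R$, so this event contributes $o(1)$ to second moments. There are finitely many functions of $k$ bits, so all limits are uniform in $j$, $w$ and $n$.

Let $\bm b^\infty=(0,R^2\mathbf 1,0)$. With an independent $\xi'\sim\gamma$, define
\[
\tilde X_1=\big(0,\ R^2(1-e^{-1})\mathbf 1,\ Ke^{T-1}(2w(\sigma)-\mathbf 1)\big)+\xi' .
\]
Since $\E|U_1-\xi'|^2=2d$, we have shown that, as $R\to\infty$,
\begin{equation}\label{eq:limits}
\E|X_1-\tilde X_1|^2=(2+o(1))\,d,\qquad\E\int_1^T|\bm b(X_t)-\bm b^\infty|^2dt=o(1)\,d .
\end{equation}
The linear SDE with drift $-x+\bm b^\infty$, started from $\tilde X_1$ at time $1$, has law $\mu$ at time $T$, where $r=R^2(1-e^{-T})$. We compare $X$ with it by a change of drift, as in \cite{ATW}. The process
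\[
\bar X_t=X_t-e^{-(t-1)}\min\{1,T-t\}\,(X_1-\tilde X_1)
\]
starts at $\tilde X_1$, ends at $X_T$, and has drift
\[
-\bar X_t+\bm b(X_t)+\mathbf 1\{t>T-1\}\,e^{-(t-1)}(X_1-\tilde X_1).
\]
Girsanov's theorem, data processing and \eqref{eq:limits} give
\[
\KL(p_T\|\mu)\le\tfrac12\E\int_1^T|\bm b(X_t)-\bm b^\infty|^2dt+\tfrac12e^{-2(T-2)}\E|X_1-\tilde X_1|^2\le\eta d
\]
for an $R$ that depends only on $k,K,\eta$.
\end{proof}

\subsection{From a velocity field to a density model}

The flow of a small network may be too stiff to integrate, so $\hat p_T$ need not have small size. We therefore build a different density from $\bm u$. It is a ratio of forward and backward path densities, as in \cite{Neal,Sohl}, evaluated with one fixed realization of the noise.

\begin{lemma}[Density reconstruction]\label{lem:recon}
Let $\bm b\in\mathcal B_d(\Delta,\beta)$ with $d$ large. Let $\bm u$ be admissible and of size at most $S$, and suppose that
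\[
\mathcal E:=\min\Big\{\int_0^T\mathcal L(t;\bm u)\,dt,\ \int_0^T\E_{p_t}|\bm u-\bm v|^2dt\Big\}\le d .
\]
Then some density $q$ of size $\poly(S,d)$ has $\Aff(p_T,q)\ge e^{-C(\mathcal E+1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary path law.} We use the following form of time reversal \cite{Follmer}. If a diffusion has Gaussian initial law, noise $\sqrt2\,dW$, marginals $\nu_t$ and drift $\bm a$ with $\E\int_0^T|\bm a|^2dt<\infty$, then its reversal has drift $-\bm a+2\nabla\log\nu_t$. For \eqref{eq:sde} the reversed drift is $\bm r=\bm f-2\bm v$.

If the first term attains $\mathcal E$, let $\hat P$ be the path law of the SDE with drift $\bm f+\mathcal R=\bm u+\nabla\log\hat p_t$, started from $\gamma$. This drift is locally Lipschitz with linear growth. The marginals are $\nu_t=\hat p_t$, and the reversed drift is $\bm r+\nabla g-\bm e$. If the second term attains $\mathcal E$, let $\hat P$ be the path law of \eqref{eq:sde}, so that $\nu_t=p_t$.

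In both cases, write the forward drift as $\bm f+A$ and the reversed drift as $\bm r+A'$. By \eqref{eq:identity} in the first case, and trivially in the second,
\begin{equation}\label{eq:aux}
\KL(\nu_T\|p_T)+\E_{\hat P}\int_0^T\big(|A|^2+|A'|^2+|\bm e|^2\big)dt\le C\mathcal E .
\end{equation}
The forward equation then gives $\E_{\hat P}|X_t|^2\le Cd$ and $\E_{\hat P}|X_t-X_s|^2\le Cd|t-s|$.

\emph{Step 2: two discrete chains.} Put $t_0=0$ and $t_N=T$. For $0<k<N$, choose $t_k$ within $T/(4N)$ of $kT/N$ such that $\E_{\nu_{t_k}}|\bm e|^2$ is at most its average over that interval. With $\tau_k=t_k-t_{k-1}$,
\begin{equation}\label{eq:grid}
\sum_{0<k<N}\tau_k\,\E_{\nu_{t_k}}|\bm e|^2\le C\mathcal E .
\end{equation}
Let $P^N$ be the law of the Euler scheme for \eqref{eq:sde} on this grid. Let $Q$ be the law of the backward chain
\[
Y_N=x\sim p_T,\qquad Y_{k-1}=Y_k+\tau_ka_k+\sqrt{2\tau_k}\,\xi_k ,
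\]
with independent standard Gaussian vectors $\xi_k$. The vector $a_k$ is a finite-precision value of $\bm f-2\bm u$, defined as follows.

From the leading digits of $x$ and of $\xi_j$ for $j>k$, and from the earlier $a_j$, compute $\bar Y_k$ with $|\bar Y_k-Y_k|\le2^{-S}$. This is a summation, so rounding errors are not amplified. Evaluate the table for $\bm b$ and the circuit for $\bm u$ at $(\bar Y_k,t_k)$, using zero for both if $\bar Y_k\notin\Omega$. Clip the value of $\bm u$ to a cube $[-C,C]^d$ containing the range of $\bm v$. With these values put $a_k=-\bar Y_k+\bm b-2\bm u$. Then $a_k$ is a function of $Y_N,\dots,Y_k$, and
\[
|a_k-\bm r(Y_k,t_k)|^2\le C\min\big\{d,\ 1+|\bm e(Y_k,t_k)|^2+d\,\mathbf 1\{|Y_k|>d-1\}\big\}.
\]
Under $\hat P$ the indicator has expectation at most $C/d$.

Apply Girsanov's theorem to the continuous interpolations of the two chains. By Lemma~\ref{lem:reg}(a) and the moment bounds, freezing $\bm f$ or $\bm r$ on each step costs $\poly(d)/N$ in total. The backward step from $t_N$ costs a further $Cd/N$. For $N=\poly(d)$, \eqref{eq:aux} and \eqref{eq:grid} show that the laws at the grid times satisfy
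\[
\KL(\hat P\|P^N)+\KL(\hat P\|Q)\le C(\mathcal E+1).
\]
By \eqref{eq:jensen}, $\Aff(P^N,Q)\ge e^{-C(\mathcal E+1)}$.

\emph{Step 3: fixing the noise.} Let $\Lambda(x,\xi)$ be the density of $P^N$ at $(Y_0,\dots,Y_N)$, divided by the product of the backward transition densities. Then
\[
\E_\xi\int\Lambda\,dx=1,\qquad\E_\xi\int\sqrt{p_T\Lambda}\,dx=\Aff(P^N,Q).
\]
Restrict the second integral to $x\in\Omega$ and $\|\xi\|_\infty\le d$. By Cauchy-Schwarz and Gaussian tails this loses at most $e^{-d^2/5}$, which is negligible because $\mathcal E\le d$. Put $Z(\xi)=\int_\Omega\Lambda\,dx$ and $q_\xi=\Lambda(\cdot,\xi)\mathbf 1_\Omega/Z(\xi)$. Since $\E\sqrt Z\le1$, some $\xi$ with $\|\xi\|_\infty\le d$ has $\Aff(p_T,q_\xi)\ge e^{-C(\mathcal E+1)}$.

The backward transition densities depend only on $\xi$. Hence, on $\Omega$,
\[
\log q_\xi(x)=\text{const}-\frac{|Y_0|^2}2-\sum_{k=1}^N\frac{|Y_k-Y_{k-1}-\tau_k\bm f(Y_{k-1})|^2}{4\tau_k}.
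\]
All $Y_k$ are bounded by $\poly(d)$. With the digits of $\xi$ and of the grid built into the circuit, this expression is evaluated within $1$ in size $\poly(S,d)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[CoD at constant coupling]\label{thm:lower}
Under Assumption~\ref{asm}, there are constants $\Delta,\beta,T,c>0$ such that, for infinitely many $d$, some $\bm b\in\mathcal B_d(\Delta,\beta)$ has the following properties.
\begin{itemize}
\item[(a)] Every density $q$ of size at most $e^{cd}$ has $\Aff(p_T,q)\le e^{-cd}$. Consequently $\KL(p_T\|q)$ and $\KL(q\|p_T)$ are at least $2cd$, and the total variation distance is at least $1-e^{-cd}$.
\item[(b)] Every admissible field $\bm u$ of size at most $e^{cd}$ satisfies
\[
\int_0^T\mathcal L(t;\bm u)\,dt\ge cd\qquad\text{and}\qquad\int_0^T\E_{p_t}|\bm u-\bm v|^2dt\ge cd .
\]
\item[(c)] Solutions of \eqref{eq:sde} driven by the same noise satisfy $|X_t-X_t'|\le Ce^{-t/2}|X_0-X_0'|$ for all $t\ge0$.
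\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:hard} and~\ref{lem:amp}(b) give $k$, $\delta>0$ and, for infinitely many $n$, a $k$-sparse map with
\begin{equation}\label{eq:disc}
\Aff(P,q')\le e^{-\delta n}\qquad\text{for every }q'\text{ of size at most }e^{\delta n}.
\end{equation}
Put $d=n+2m\le(2k+1)n$. Choose $K$, independent of $n$, so that Hamming balls of radius $4d/K^2$ in $\{0,1\}^m$ have at most $e^{\delta n}$ points. Put $c_1=\min\{1/4,\delta/(4k+2)\}$, and apply Lemma~\ref{lem:embed} with $\eta=c_1/2$. Its last assertion gives (c).

Let $q$ have size at most $e^{\delta n/2}$. We first bound $\Aff(\mu,q)$. The ball $E=\{|\xi|^2\le4d\}$ has $\gamma(E^c)\le e^{-d/2}$. For $\xi\in E$, put
\[
Z(\xi)=\sum_{z\in\{0,1\}^m}q(M(z)+\xi),\qquad q_\xi(z)=q(M(z)+\xi)/Z(\xi).
\]
For large $d$ the points $M(z)+\xi$ lie in $\Omega$, and each of their coordinates takes at most two values. Thus $q_\xi$ has size at most $e^{\delta n}$, and \eqref{eq:disc} applies to it.

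If $x-M(z)\in E$, then $2z-\mathbf 1$ disagrees with the signs of $x^{\rm o}$ in at most $4d/K^2$ places. Each $x$ therefore arises from at most $e^{\delta n}$ pairs $(z,\xi)$, so $\int_EZ\,d\xi\le e^{\delta n}$. Subadditivity of the square root and Cauchy-Schwarz give
\[
\Aff(\mu,q)\le e^{-d/4}+\int_E\sqrt{\gamma(\xi)Z(\xi)}\,\Aff(P,q_\xi)\,d\xi\le e^{-d/4}+e^{-\delta n/2}\le2e^{-c_1d}.
\]

Next consider $\phi=\log(p_T/\mu)=h-\log(\mu/\gamma)$. The gradient of $\log(\mu/\gamma)$ is an average of the vectors $M(z)$. By Lemma~\ref{lem:reg}(a), $\phi$ is therefore $C\sqrt d$-Lipschitz. Its mean under $p_T$ is at most $\eta d$. Lemma~\ref{lem:reg}(b) gives $p_T(\phi>2\eta d)\le e^{-2c_2d}$ for some $c_2>0$. Splitting the affinity according to this event,
\[
\Aff(p_T,q)\le e^{\eta d}\Aff(\mu,q)+e^{-c_2d}\le2e^{-c_1d/2}+e^{-c_2d}.
\]
This proves (a) with some constant $c_3>0$.

If (b) failed, Lemma~\ref{lem:recon} would give a density of size $\poly(e^{cd},d)$ with affinity at least $e^{-C(cd+1)}$. For $c$ sufficiently small relative to $c_3$, and $d$ large, this contradicts (a).
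\end{proof}

The order $d$ in (b) is optimal, since $\bm u=0$ has $\mathcal L(t;\bm u)=\E_\gamma|\bm b|^2\le\beta^2d$. The second inequality in (b) uses no smoothness of $\bm u$, so it also covers ReLU networks.

Part (a) extends to randomized evaluation, such as the Hutchinson estimator used in \cite{WL}. Suppose that a randomized circuit of size $S$ returns $\log q$ within $cd/2$ with probability $2/3$ on each input string. Taking medians and fixing the random bits gives a deterministic circuit of size $\poly(S)$. Its normalized exponential $q'$ satisfies $q\le e^{cd}q'$ on $\Omega$. Thus (a) holds for $q$ with a smaller constant.

\section{Necessity of the hardness assumption}\label{sec:converse}

We now suppose that local maps can be inverted, and construct a small density model. The first step follows the hashing idea of \cite{IL}, with a sparse hash to preserve locality; compare \cite{Applebaum}.

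\begin{lemma}[Models from inverters]\label{lem:inv}
If Assumption~\ref{asm} fails, then for all $k$ and $\eta>0$, and all large $n$, the output law of every $k$-sparse map is $\eta$-tractable.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:amp} and put $\zeta=\delta/4$. Part (a) of that lemma, applied with $\zeta$ in place of $\eta$, gives $H_*$, $\zeta'\in(0,\zeta)$ and a set $\mathcal T$ of mass at least $1-e^{-\zeta'n}$. Put $r=\lceil n-H_*/\log2\rceil$. Each $z\in\mathcal T$ has at most $2^r$ preimages, and $P(z)\ge2^{r-n-1}e^{-\zeta n}$.

Let $B$ be an $r\times n$ matrix over $\mathbb F_2$ with independent rows, each a sum of $k'$ independent uniform unit vectors. Put $F(\sigma)=(w(\sigma),B\sigma)$. A vector of relative weight $\rho$ lies in the kernel of $B$ with probability $2^{-r}(1+(1-2\rho)^{k'})^r$. Choose $\rho_0$ so that at most $e^{\zeta n/2}$ vectors have relative weight outside $[\rho_0,1-\rho_0]$. Then choose $k'$ with $(1-2\rho_0)^{k'}\le\zeta/2$. Whenever $w(\sigma)\in\mathcal T$, the fiber of $F$ through $\sigma$ has expected cardinality at most $2e^{\zeta n/2}\le e^{\zeta n}$. By Markov's inequality, we can fix $B$ so that
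\[
\mathcal G=\{\sigma:w(\sigma)\in\mathcal T,\ |F^{-1}(F(\sigma))|\le e^{2\zeta n}\}
\]
has probability at least $1-2e^{-\zeta'n}$.

The locality of $F$ does not depend on $n$. Since Assumption~\ref{asm} fails, a circuit of size $e^{\zeta'n/2}$ inverts $F$ with probability above $e^{-\zeta'n/2}$. For large $n$, it succeeds on at least $2^ne^{-\zeta n}$ seeds in $\mathcal G$. For $y\in\mathbb F_2^r$, let $A_y$ be the set of $z$ for which it returns a preimage of $(z,y)$. Then
\[
\sum_y|A_y\cap\mathcal T|\ge2^ne^{-3\zeta n},\qquad\sum_y|A_y|\le2^n .
\]
The second bound gives $\sum_y|A_y|^{1/2}\le2^{(n+r)/2}$. Hence some nonempty $A_y$ satisfies
\[
|A_y\cap\mathcal T|\,|A_y|^{-1/2}\ge2^{(n-r)/2}e^{-3\zeta n}.
\]
Let $q$ be the equal mixture of the uniform laws on $A_y$ and on $\{0,1\}^m$. It has size at most $e^{\delta n}$, and $\Aff(P,q)\ge\frac12e^{-7\zeta n/2}\ge e^{-\delta n}$. Lemma~\ref{lem:amp}(b) now applies.
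\end{proof}

\begin{theorem}[Characterization of the CoD]\label{thm:converse}
If Assumption~\ref{asm} fails, then for all $\Delta,\beta,T$ and $\delta>0$, all large $d$, and every $\bm b\in\mathcal B_d(\Delta,\beta)$, some density $q$ of size at most $e^{\delta d}$ has $\KL(p_T\|q)\le\delta d$. Consequently, the existence of equations as in Theorem~\ref{thm:lower}(a) is equivalent to Assumption~\ref{asm}.
\end{theorem}

\begin{proof}
Write $X=X_T$. Since $\|\nabla h\|_\infty\le C$, the conditional density of $X_i$ given the other coordinates is at most $Ce^{-x_i^2/4}$. The same bound holds for its marginal density.

\emph{Step 1: quantization.} Partition $\R$ into $2^j$ half-open intervals with dyadic endpoints: the half-lines $(-\infty,-R)$ and $[R,\infty)$, and intervals of length at most $s$. Let $\ell(x)\in\{0,1\}^{jd}$ label the product cell of $x$. Given $\ell(X)$, draw $X'$ from $\gamma$ conditioned on that cell. By Jensen's inequality,
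\[
\E\,\KL\big(p_T(\cdot\,|\,\ell(X))\,\|\,\gamma(\cdot\,|\,\ell(X))\big)\le\E[h(X,T)-h(X',T)]\le C\sum_i\E|X_i-X_i'|.
\]
The right side is at most $Cd\,(s+e^{-R^2/8})$. Fix $s,R,j$, independent of $d$, so that it is at most $\delta d/2$. For a law $q^1$ on labels, define
\[
q(x)=q^1(\ell(x))\,\gamma(x\,|\,\ell(x)).
\]
By the chain rule, $\KL(p_T\|q)\le\KL(\mathrm{law}\,\ell(X)\|q^1)+\delta d/2$. The logarithm of the second factor of $q$ can be evaluated at polynomial cost. It remains to choose $q^1$.

\emph{Step 2: a sparse sampler.} Fix $\zeta>0$. The Euler scheme with $N$ steps has mean square error at most $Cd/N$. Replace each of its Gaussian variables, including the initial ones, by a quantized version determined by a fixed number of fair bits. Taking $N$ and this number to be large constants makes the mean square error an arbitrarily small multiple of $d$.

The labels of the resulting point form a $k$-sparse map $w$ of $n=O(d)$ bits, with $k$ independent of $d$. The marginal densities of $X$ are bounded, so its coordinates are rarely close to the finitely many endpoints. We can therefore arrange that the expected Hamming distance between $w(\sigma)$ and $\ell(X)$ is at most $\zeta d$.

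\emph{Step 3: a model for the labels.} By Lemma~\ref{lem:inv}, for large $d$ the law $P$ of $w(\sigma)$ satisfies $\KL(P\|q^0)\le\zeta d+2$, where $q^0$ is the normalized exponential of the output of a circuit of size $e^{\zeta d}$. Let $N_\zeta$ be the cardinality of a Hamming ball of radius $\sqrt\zeta\,d$ in $\{0,1\}^{jd}$. Put
\[
q^1(z)=\frac1{2N_\zeta}\sum_{\mathrm{dist}(z,z')\le\sqrt\zeta d}q^0(z')+2^{-jd-1},\qquad\Gamma=\log(2N_\zeta)+\sqrt\zeta\,jd .
\]
The distance between $w(\sigma)$ and $\ell(X)$ exceeds $\sqrt\zeta\,d$ with probability at most $\sqrt\zeta$. Splitting according to this event, and writing $H$ for Shannon entropy, we obtain
\[
\E[-\log q^1(\ell(X))]\le\E[-\log q^0(w(\sigma))]+\Gamma,\qquad H(w(\sigma))\le H(\ell(X))+\Gamma .
\]
Thus $\KL(\mathrm{law}\,\ell(X)\|q^1)\le\zeta d+2+2\Gamma$. Enumerating the ball evaluates $\log q^1$ within $1/2$ in size $N_\zeta e^{\zeta d}\poly(d)$. Since $d^{-1}\log N_\zeta\to0$ as $\zeta\to0$, uniformly in $d$, a small $\zeta$ gives the claimed size and accuracy.

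If Assumption~\ref{asm} fails, the choice $\delta=c$ rules out property (a) of Theorem~\ref{thm:lower} for all large $d$. The other direction of the equivalence is Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:end}

Ellipticity, smoothness, sparsity, an LSI and contractivity do not determine whether an FP solution has a small model. Within one class of equations, weak coupling gives probability flows of polynomial size. Under Assumption~\ref{asm}, a larger constant coupling requires exponential size, both for the A-PFRM loss and for every computable density. This is consistent with the experiments in \cite{WL}, whose test densities have closed forms.

Three questions remain open. We have not located the transition between the constant in \eqref{eq:weak} and the coupling in Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} constructs a network, but does not show that gradient descent finds one. Finally, Theorem~\ref{thm:converse} concerns densities, and we have not shown that the failure of Assumption~\ref{asm} also yields flows with a small residual.

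\begin{thebibliography}{99}
\bibitem{Adleman} L. Adleman, Two theorems on random polynomial time, FOCS, 1978.
\bibitem{AGK} R. Ahlswede, P. G\'acs, J. K\"orner, Bounds on conditional probabilities with applications in multi-user communication, Z. Wahrsch. Verw. Gebiete 34 (1976).
\bibitem{Applebaum} B. Applebaum, Exponentially-hard gap-CSP and local PRG via local hardcore functions, FOCS, 2017.
\bibitem{ATW} M. Arnaudon, A. Thalmaier, F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, Bull. Sci. Math. 130 (2006).
\bibitem{Arnon} G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, L. Taschin, Limitations on autoregressive token generation via sequential sampling, arXiv:2610.14615.
\bibitem{Baliga} K. Baliga, Learning a distribution can be exponentially easier than learning its score, arXiv:2612.27425.
\bibitem{BCGL} S. Ben-David, B. Chor, O. Goldreich, M. Luby, On the theory of average case complexity, J. Comput. System Sci. 44 (1992).
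\bibitem{BVE} N. M. Boffi, E. Vanden-Eijnden, Probability flow solution of the Fokker-Planck equation, Mach. Learn.: Sci. Technol. 4 (2023).
\bibitem{BL} H. J. Brascamp, E. H. Lieb, On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, J. Funct. Anal. 22 (1976).
\bibitem{CLLM} S. Chen, J. Li, Y. Li, R. Meka, Minimax optimality (probably) doesn't imply distribution learning for GANs, arXiv:2201.07206.
\bibitem{DK} A. S. Dalalyan, A. Karagulyan, User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient, Stochastic Process. Appl. 129 (2019).
\bibitem{FZZ} X. Feng, L. Zeng, T. Zhou, Solving time dependent Fokker-Planck equations via temporal normalizing flow, Commun. Comput. Phys. 32 (2022).
\bibitem{Follmer} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in: Stochastic Differential Systems, Springer, 1985.
\bibitem{Goldreich} O. Goldreich, Candidate one-way functions based on expander graphs, ECCC TR00-090, 2000.
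\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).
\bibitem{Gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun, Diffusion posterior sampling is computationally intractable, arXiv:2402.12727.
\bibitem{IL} R. Impagliazzo, M. Luby, One-way functions are essential for complexity based cryptography, FOCS, 1989.
\bibitem{JSW} A. Jentzen, D. Salimova, T. Welti, A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients, Commun. Math. Sci. 19 (2021).
\bibitem{Kearns} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie, On the learnability of discrete distributions, STOC, 1994.
\bibitem{LHS} L. Li, S. Hurault, J. Solomon, Self-consistent velocity matching of probability flows, NeurIPS, 2023.
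\bibitem{MRO} D. Maoutsa, S. Reich, M. Opper, Interacting particle solutions of Fokker-Planck equations through gradient-log-density estimation, Entropy 22 (2020).
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, 1989.
\bibitem{Neal} R. M. Neal, Annealed importance sampling, Stat. Comput. 11 (2001).
\bibitem{Shen} Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi, H. Hassani, Self-consistency of the Fokker-Planck equation, COLT, 2022.
\bibitem{Sohl} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli, Deep unsupervised learning using nonequilibrium thermodynamics, ICML, 2015.
\bibitem{MJSong} M. J. Song, Cryptographic hardness of score estimation, arXiv:2404.03272.
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole, Score-based generative modeling through stochastic differential equations, ICLR, 2021.
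\bibitem{TWL} K. Tang, X. Wan, Q. Liao, Adaptive deep density approximation for Fokker-Planck equations, J. Comput. Phys. 457 (2022).
\bibitem{TY} X. Tang, L. Ying, Solving high-dimensional Fokker-Planck equation with functional hierarchical tensor, J. Comput. Phys. 511 (2024).
\bibitem{VZ} S. Vadhan, C. J. Zheng, Characterizing pseudoentropy and simplifying pseudorandom generator constructions, STOC, 2012.
\bibitem{WL} X. Wu, Q. Liao, Adaptive probability flow residual minimization for high-dimensional Fokker-Planck equations, arXiv:2512.19196.
\bibitem{Yarotsky} D. Yarotsky, A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, NeurIPS, 2020.
\end{thebibliography}

\end{document}
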